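# Streaming k-Center With Outliers Without Storing the Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming algorithms for $k$-center with $z$ outliers in $d$ dimensions keep a buffer of $z$ or more suspected outliers, and hence use $\Omega(dz)$ space. We ask whether these points have to be stored, and show that the answer changes exactly at approximation factor 2. For every fixed $k$, each fixed factor below 2 requires $\Omega(dz)$ bits, whereas a randomized one-pass algorithm achieves factor $2+\varepsilon$ with $\tilde O(d\sqrt z+z)$ bits. The space drops to a near-optimal $\tilde O(d+z)$ bits if $k=1$, or if the factor is relaxed to $4+\varepsilon$. The algorithms report explicit centers in $\mathbb R^d$ and leave at most $z$ points uncovered. Deterministic algorithms need $\Omega(dz)$ bits for every factor.

## 1 Introduction

In the $k$-center problem with outliers [5], we are given points in $\mathbb R^d$ and an integer $z$, and we look for $k$ balls of the smallest common radius that miss at most $z$ points. If the points arrive in a stream, a point that looks like noise now may later turn out to belong to a cluster. The usual remedy is to hold such points in a buffer. In high dimensions this is expensive: the answer consists of $k$ vectors, while the buffer holds at least $z$.

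Without outliers, the streaming problem is well studied. For $k=1$, the factor 1.22 of Chan and Pathak [4] was recently lowered to the optimal $2/\sqrt e+\varepsilon$ by Giliberti *et al.* [8]. For fixed $k$, Kim and Ahn [11] obtained $1.8+\varepsilon$.

With outliers, McCutchen and Khuller [12] achieve factor $4+\varepsilon$ by storing $O(kz/\varepsilon)$ points. Zarrabi-Zadeh and Mukhopadhyay [14] achieve 1.73 for $k=1$. Hatami and Zarrabi-Zadeh [9] give a simple 2-approximation for $k=1$ and a $(1.8+\varepsilon)$-approximation for $k=2$. Each of their algorithms runs $z+1$ parallel instances, with a buffer of $z$ points in every instance. Coreset algorithms [2, 3] also store at least $z$ points, and de Berg *et al.* [2] proved that this is necessary for maintaining a coreset deterministically. Sampling can use fewer points, but discards more than $z$ outliers [6].

Random projection shrinks the buffer, but a center found in the projection cannot be mapped back to $\mathbb R^d$. For this reason, the dynamic algorithm of Jiang *et al.* [10] attaches original points to their projections. For the cost functions of $k$-median and $k$-means, Zhu *et al.* [15] showed that storing a coreset in full dimension is nearly optimal for constant $k$. To our knowledge, no earlier one-pass algorithm reports constant-factor centers with at most $z$ outliers in $o(dz)$ space.

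**Our result** We show that 2 is the exact threshold for $o(dz)$ space, for every fixed $k$ (see Table 1). Thus the two algorithms of [9] differ in a basic way. The 1.8-approximation cannot avoid paying for a full buffer, even when the optimal balls are well separated. In the 2-approximation, at a loss of $\varepsilon$, a polylogarithmic number of full points is enough.

| Centers | Factor | Space | Source |
|---|---|---|---|
| $k=1$ | 1.73 | $O(d^3z)$ words | [14] |
| $k=2$ | $1.8+\varepsilon$ | $O(d^3z^2+dz^4/\varepsilon)$ words | [9] |
| any $k$ | $4+\varepsilon$ | $O(dkz/\varepsilon)$ words | [12] |
| $k=1$ | $2+\varepsilon$ | $\tilde O(d+z)$ bits | Theorem 1 |
| fixed $k$ | $2+\varepsilon$ | $\tilde O(d\sqrt z+z)$ bits | Theorem 7 |
| fixed $k$ | $4+\varepsilon$ | $\tilde O(d+z)$ bits | Theorem 9 |
| fixed $k$ | fixed, below 2 | $\Omega(dz)$ bits | Theorem 10 |
| fixed $k$ | any | $\Omega(d+z)$ bits; $\Omega(dz)$ if deterministic | Theorem 11 |

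Table 1: One-pass space bounds for $k$-center with $z$ outliers.

Theorems 1 and 9 are optimal up to logarithmic factors, and so is Theorem 7 when $z\ge d^2$. Unlike those of [9, 12], our algorithms are randomized, and their space has polylogarithmic factors in the stream length and the coordinate range, as well as a factor $2^{O(k)}$.

We keep a short sketch of each buffered point and the full coordinates of only a few. Sampling finds a point in every large cluster. The difficulty lies with small clusters, since we may not lose even one point. We allow the algorithm to forget a small cluster if it can cover equally many outliers in its place, whatever arrives later. The main new ingredient is an exchange lemma (Lemma 5), which shows that few full points are enough for this.

Parallel radius guesses and the removal of dense regions from a buffer go back to [12]. Drawing a random center from a set rich in inliers is used by Ding *et al.* [7]. The exchange argument is in the spirit of representative families [13].

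## 2 Preliminaries

We write $B(c,r)$ for the closed ball with center $c$ and radius $r$, and $\|pq\|$ for Euclidean distance. The stream is fixed in advance and has at most $n$ points from $\{0,\dots,\Delta\}^d$, where $n$ and $\Delta$ are known and $1\le z<n$. Points at the same location count as different points. At a query, $P$ denotes the points seen so far, and $r^*$ their optimal radius. An algorithm must report at most $k$ centers and a radius.

The notation $\tilde O$ hides a factor $2^{O(k)}\,\mathrm{poly}(1/\varepsilon,\log(nd\Delta))$. Our algorithms answer all queries correctly with probability at least $1-1/n$. We assume that $1/\varepsilon$ is an integer, and set $\eta=\varepsilon/100$ and $m=100/\eta^2$. An *average* of a set is the mean of $m$ of its points, with repetitions allowed. The following fact is due to Maurey.

**Observation 1.** *If $y\in\mathrm{conv}(S)$ and $S\subseteq B(y,t)$, then some average of $S$ is within $\eta t/10$ of $y$.*

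*Proof.* Draw $m$ independent points from a distribution on $S$ with mean $y$. The expected squared distance from their mean to $y$ is at most $t^2/m$. □

**Sketches** The stream has at most $n^m$ averages. By the Johnson–Lindenstrauss lemma in the form of [1], a suitably scaled random sign matrix $\Pi$ with $O(\eta^{-2}m\log n)$ rows satisfies, with probability at least $1-1/(2n)$,
$$\|xy\|\le\|\Pi x-\Pi y\|\le(1+\eta)\|xy\|\quad\text{for all averages }x,y.\tag{1}$$
We assume (1) throughout. Storing $\Pi$ takes $\tilde O(d)$ bits, and storing the *sketch* $\Pi p$ of a point takes $\tilde O(1)$ bits. A point is *retained* if we also store its $d$ coordinates.

Fix an optimal solution. Let $I$ be the set of points it covers, called *inliers*, and partition $I$ into $C_1,\dots,C_k$ according to the covering ball. The remaining points are the *outliers*. The center of the smallest ball enclosing a set lies in its convex hull. So by Observation 1 and (1), the sketches of each $C_j$ lie in a ball of radius $(1+\eta)^2r^*$.

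**Guessing the radius** We try in parallel all values $r=(1+\eta)^i/20$ with $i\ge0$, up to $2\sqrt d\Delta$. A guess is *valid* if $r\ge(1+\eta)^2r^*$.

In Sections 3–5 we fix a guess, identify points with their sketches, and scale distances so that $r=1$. A *cluster* is any set of points contained in a unit ball. For a valid guess, each $C_j$ is a cluster.

For a target factor $\rho\in\{2,4\}$, a run *succeeds* if it finds at most $k$ averages of retained points, and verifies that the balls of radius $\rho+2\eta$ around them miss at most $z$ sketches. By (1), the same averages in $\mathbb R^d$ form a feasible solution of radius $(\rho+2\eta)r$. We report the solution of the smallest guess having a successful run.

It suffices to design runs that succeed with probability $2^{-O(k)}$ for a valid guess, since $2^{O(k)}\log n$ independent repetitions then handle all queries. If $r^*>0$, then $r^*\ge1/2$, and the approximation factor is at most $(\rho+2\eta)(1+\eta)^3\le\rho+\varepsilon$. If $r^*=0$, the first guess is valid and gives a radius below $1/2$. Whenever the radius is below $1/2$, we round the centers to the nearest grid points and report radius zero.

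## 3 Two Retained Points for 1-Center

For $k=1$, a run needs to retain only two points. It stores the sketches of the first $2z$ points. Among them, it retains the point $b$ whose arrival most recently increased the size of the largest cluster. It also retains the point $f$ at a uniformly random position in $\{1,\dots,2z\}$. Once $f$ has arrived, the run maintains the number of points, earlier or later, outside $B(f,2)$.

**Theorem 1.** *A $(2+\varepsilon)$-approximation to 1-center with $z$ outliers can be maintained in $\tilde O(d+z)$ bits.*

*Proof.* Let the guess be valid. If $|P|<2z$, then $b$ belongs to a largest cluster of $P$. Hence $B(b,2)$ contains at least $|I|$ points, which we verify from the sketches. If $|P|\ge2z$, then $f$ is an inlier with probability at least $1/2$. In that event $I\subseteq B(f,2)$, and the counter is at most $z$. □

This argument fails for $k=2$. A later ball may overlap the largest cluster seen so far, and make a smaller cluster the better choice.

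## 4 The k-Center Problem With Outliers

Let $G$ be a largest cluster consisting of outliers only, and let $u=|G|$. We treat large and small $u$ separately. As $u$ is unknown, the two procedures run in parallel.

Both use Algorithm 1, which has parameters $\rho\in\{2,4\}$, $s\le2z$, and $L$. It maintains a set $F$ of retained points, called *anchors*, and a buffer $Q$. The buffer holds the sketches of all points outside the *anchor balls* $B(f,\rho)$, $f\in F$. The anchors divide the execution into at most $k+1$ *epochs*. The procedure UPDATE, specified later, may retain further points, but never changes $F$ or $Q$.

**Algorithm 1** FILTER$(\rho,s,L)$

```
 1: F, Q, S_0, ..., S_k ← ∅
 2: for each arriving point p outside all anchor balls do
 3:     add the sketch of p to Q
 4:     for i = 0, ..., k: retain p in S_i with probability 1/s
 5:     UPDATE(p)
 6:     while some T ⊆ Q has size 2z, or is a cluster of size L, do
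 7:         choose such a T by a fixed rule; abort if |F| = k
 8:         if ρ = 4 and T is a cluster of size L then f ← p
 9:         else f ← a uniformly random point of T ∩ S_{|F|+1} (abort if none)
10:         add f to F, delete B(f, ρ) from Q, and start a new epoch
```

The condition in line 6 is false before $p$ arrives. Therefore every such $T$ contains $p$, the buffer never has more than $2z$ points, and no cluster in it has more than $L$ points. We write $Q_i$ for the buffer at the end of epoch $i$, before the deletion. In the analysis of a query, $Q$ is the buffer at query time.

At most $2z(k+1)$ points ever enter the buffer, so the expected total size of the samples is at most $2z(k+1)^2/s$. We also abort a run whose samples exceed $2\cdot8^k$ times this bound. This has probability at most $8^{-k}/2$. Below we ignore this cap and prove success probabilities of at least $8^{-k}$.

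Call $F$ *good* if its anchors can be matched to distinct indices $j$ so that each anchor ball contains the corresponding $C_j$.

**Lemma 2.** *Let the guess be valid. Suppose that either $\rho=2$ and $L\ge\max\{2u,s\}$, or $\rho=4$ and $L>u$. With probability at least $4^{-k}$, the run does not abort and $F$ is good.*

*Proof.* Suppose that $F$ is good when a set $T$ is chosen. By the assumptions, $T$ contains an inlier. Every inlier in the buffer belongs to an unmatched $C_j$, so $|F|<k$.

In line 8, the new anchor is within distance 2 of such an inlier, and its ball of radius 4 contains that $C_j$.

In line 9, we have $|T|\ge s$, and at least half of $T$ consists of inliers. The set $T$ is determined by the previous anchors, and is independent of the coins for $S_{|F|+1}$. Hence the sample meets $T$ with probability at least $1-1/e>1/2$. Given this, $f$ is uniform in $T$ by symmetry. If $f$ is an inlier, $F$ stays good. Thus each of at most $k$ choices works with conditional probability at least $1/4$. □

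**Answering Queries** We try all choices of at most $k-|F|$ averages of retained points, and test whether their balls of radius $\rho+2\eta$ miss at most $z$ points of $Q$. All points outside $Q$ are already in the anchor balls.

Call a point *available* if it lies in the convex hull of a set of retained points of diameter at most 10. By Observation 1, it is within $\eta$ of an average of retained points. Therefore the run succeeds if the following holds.

$(\ast)$ *The anchor balls, together with at most $k-|F|$ balls of radius $\rho+\eta$ with available centers, cover at least $|I|$ points.*

For the rest of this section, $\rho=2$ and $s=\lceil\sqrt z\rceil$.

### 4.1 The Case $u\ge(k+1)s$

Here $G$ is large enough to pay for all small clusters. We state this for arbitrary $u$ and $\rho$, as it is needed again in Section 5.

**Lemma 3.** *If $F$ is good, there are at most $k-|F|$ disjoint sets, chosen among $C_1\cap Q,\dots,C_k\cap Q$ and $G\cap Q$, such that each has at least $u/(k+1)$ points, and together with the anchor balls they contain at least $|I|$ points of $I\cup G$.*

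*Proof.* Consider the sets $C_j\cap Q$ for the $k-|F|$ unmatched indices. If all of them have the required size, take them. Otherwise, add $G\cap Q$ to the list and remove every set of size below $u/(k+1)$. At most $k-|F|$ sets remain. Of the $|I|+u$ points of $I\cup G$, at most $u$ were in removed sets. □

We run Algorithm 1 with $L=\infty$ and an empty UPDATE. The sets of Lemma 3 are disjoint, have at least $s$ points each, and do not depend on the coins for $S_0$. So $S_0$ meets all of them with probability at least $2^{-k}$. A ball of radius 2 around any point of a cluster covers that cluster. With Lemma 2, condition $(\ast)$ holds with probability at least $8^{-k}$.

### 4.2 The Case $u<(k+1)s$

We begin with a property of unit balls that share a point.

**Lemma 4.** *Let $B_1,\dots,B_t$ be unit balls with a common point $a$, and let $b_i\in B_i$. There are an index $j$ and a point $y\in\mathrm{conv}\{b_1,\dots,b_t\}$ such that $B(y,2)$ contains $B_j$ and all of $b_1,\dots,b_t$.*

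*Proof.* Let $o$ be the point of the convex hull closest to $a$. Let $y_i$ be the first point of $B_i$ on the segment from $o$ to $b_i$. We claim that
$$\|oy_i\|+\|ob_i\|\le2.\tag{2}$$
This is trivial if $b_i=o$. Otherwise, let $e$ be the unit vector from $o$ toward $b_i$, and let $c_i$ be the center of $B_i$. The line $o+\tau e$ meets $B_i$ for $\tau$ in an interval $[\mu-\ell,\mu+\ell]$, where $\ell\le1$ and
$$\mu=\langle c_i-a,e\rangle+\langle a-o,e\rangle\le1.$$
Here the first term is at most 1 because $a\in B_i$, and the second is at most 0 by the choice of $o$. Now $\|oy_i\|=\max\{0,\mu-\ell\}$ and $\|ob_i\|\le\mu+\ell$. Their sum is at most $\max\{\mu+\ell,2\mu\}\le2$, which proves (2).

Choose $j$ to minimize $\|oy_j\|$, and put $y=y_j$. Since $y\in B_j$, we have $B_j\subseteq B(y,2)$. For every $i$, inequality (2) gives $\|yb_i\|\le\|oy_j\|+\|ob_i\|\le2$. □

So if a point lies in many clusters, one of them can be covered together with a point from each of the others. The next lemma uses this gain to compensate for the points taken by other balls.

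**Lemma 5.** *Let $x\ge1$, and let $W$ be a set of more than $x(2+\ln x)$ retained points. Suppose that each $b\in W$ has a cluster $D_b$ with $|D_b|\ge w$ and $D_b\cap W=\{b\}$. Then, for every set $X$ of at most $x$ points, some ball of radius 2 with an available center contains at least $w$ points of $\bigl(\bigcup_bD_b\bigr)\setminus X$.*

*Proof.* Let $W'=W\setminus X$, so that $|W'|>x(1+\ln x)$. For $b\in W'$, consider the balls of radius 2 that have an available center and contain $D_b$. Let $g(b)$ be the largest number of points of $W'$ in such a ball. The ball $B(b,2)$ shows that $g(b)\ge1$.

Since $D_b\cap W=\{b\}$, the best ball for $b$ contains at least $|D_b\setminus X|+g(b)-1$ points of the required set. We are done unless
$$|D_b\cap X|\ge g(b)\quad\text{for all }b\in W'.\tag{3}$$
Assume (3). In particular, $g(b)\le x$ for all $b\in W'$.

Fix $a\in X$, and list the points $b\in W'$ with $a\in D_b$ as $b_1,\dots,b_t$, in nondecreasing order of $g$. Apply Lemma 4 to unit balls containing $D_{b_1},\dots,D_{b_i}$. The resulting center is available, since $b_1,\dots,b_i$ lie in $B(a,2)$. Thus $g(b_j)\ge i$ for some $j\le i$, and so $g(b_i)\ge i$. It follows that $t\le x$ and $\sum_i1/g(b_i)\le1+\ln x$. Summing over $a$ and using (3),
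$$|W'|\le\sum_{b\in W'}\frac{|D_b\cap X|}{g(b)}=\sum_{a\in X}\ \sum_{b\in W':\,a\in D_b}\frac1{g(b)}\le x(1+\ln x),$$
a contradiction. □

**The Algorithm** Set $L=2(k+1)s$, $x=2kL$, and $M=\lfloor x(2+\ln x)\rfloor+1$. A cluster in the buffer is *current* if it contains a point that arrived in the present epoch.

We maintain a threshold $w$ and a set $K$ that meets every current cluster of size greater than $w$. The operation PRUNE deletes points from $K$ until it is inclusion-minimal with this property. When $K$ is too large, we save a copy $W$ and raise the threshold.

Each epoch starts with $K=W=\emptyset$ and $w=0$. The points of $K\cup W$ are retained. When an epoch ends, its last sets $K$ and $W$ stay retained.

**Algorithm 2** UPDATE$(p)$, for factor 2

```
1: K ← K ∪ {p};  PRUNE
2: while |K| = M do
3:     W ← K;  w ← w + 1;  PRUNE
```

**Lemma 6.** *After each call of Algorithm 2, the following hold.*

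*(a) $|K|<M$, and $K$ meets every current cluster of size greater than $w$.*

*(b) If $w>0$, then $|W|=M$, and each $b\in W$ has a cluster $D_b$ in the buffer with $|D_b|\ge w$ and $D_b\cap W=\{b\}$.*

*Proof.* Every new current cluster contains $p$, and raising $w$ only removes requirements on $K$. The size of $K$ grows by at most one per call. The loop ends, because PRUNE empties $K$ once $w\ge2z$. This gives (a).

When $W$ is assigned, it is minimal. So each of its points is the only point of $W$ in some cluster of size greater than the old $w$, and hence at least the new $w$. These clusters remain in the buffer throughout the epoch. This gives (b). □

**Theorem 7.** *For every fixed $k$, a $(2+\varepsilon)$-approximation to $k$-center with $z$ outliers can be maintained in $\tilde O(d\sqrt z+z)$ bits.*

*Proof.* A run stores at most $2z$ sketches and retains $2^{O(k)}z/s+O(kM)=\tilde O(\sqrt z)$ points. Section 4.1 handles $u\ge(k+1)s$. Otherwise $L\ge\max\{2u,s\}$, and by Lemma 2 it suffices to prove $(\ast)$ when $F$ is good.

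Process the nonempty sets $R=C_j\cap Q$ with unmatched indices one at a time. For each, we find one ball that covers either $R$ or a *substitute* for it. A substitute is a set of $|R|$ outliers disjoint from all earlier substitutes. This will prove $(\ast)$.

Let $i$ be the epoch in which the last point of $R$ arrived, and take $K$, $W$, and $w$ from the end of that epoch. No point of $R$ was ever deleted from the buffer, so $R$ is a current cluster in $Q_i$. If $R$ contains a point $b\in K$, we use $B(b,2)$.

Otherwise $1\le|R|\le w$ by Lemma 6(a). Let $X$ be the union of $I\cap Q_i$ and the earlier substitutes. Each $C_l\cap Q_i$ has at most $L$ points, and so does each substitute. Thus $|X|\le2kL=x$. By Lemmas 5 and 6(b), a ball of radius 2 with an available center covers at least $|R|$ points of $Q_i\setminus X$. Any $|R|$ of them form a substitute. □

## 5 Near-Optimal Space With Factor $4+\varepsilon$

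We now take $\rho=4$ and $s=2z$, so the samples have size $2^{O(k)}$. We try all powers of two $L\le2z$ in parallel, and analyze the smallest one with $L>u$. The exchange will come from covering two clusters with one ball.

**Observation 2.** *Let $\|cc'\|\le2h$ with $h\ge1$, and let $b\in B(c,1)$ and $b'\in B(c',1)$. Some point of the segment $bb'$ is within $\sqrt{1+h^2}$ of both $c$ and $c'$.*

*Proof.* We may assume $b\ne b'$. Both centers are within distance 1 of the line $bb'$, so the projection of their midpoint onto the line satisfies the distance bound. Suppose that it falls outside the segment, say beyond $b$. Give the line a coordinate that is 0 at $b$ and positive at $b'$, and let $c,c'$ project to $\tau,\tau'$. Then $-1\le\tau'<-\tau\le1$. Hence $\|bc'\|\le\sqrt2$, and $b$ is the required point. □

**The Algorithm** Let $t=1+2/\eta$ and $M'=24k(k+1)+3kt$. For each *level* $v=(3/2)^i\le2z$, $i\ge0$, we maintain at most $M'$ pairwise disjoint clusters in the buffer, called *bases*. Each base has at least $v$ points, one of which is retained as its *handle*. The *score* of a base is the size of the largest cluster in the buffer that meets it. Each epoch starts with no bases, and the handles present at its end stay retained.

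**Algorithm 3** UPDATE$(p)$, for factor 4

```
1: for each level v do
2:     if some cluster D ⊆ Q with p ∈ D and |D| ≥ v meets no base of level v then
3:         make D a base of level v, with handle p
4:     if level v has M' + 1 bases then delete one of lowest score, with its handle
```

**Lemma 8.** *At the end of an epoch, let $R$ be a current cluster with $|R|\ge v$. Either $R$ meets a base of level $v$, or this level has $M'$ bases, each of score at least $|R|$.*

*Proof.* When the last point of $R$ arrives, $R$ meets a base after lines 2–3. That base has score at least $|R|$. If it is ever deleted, the $M'$ remaining bases have score at least $|R|$. This property persists, because scores do not decrease within an epoch, and each deletion removes a lowest score. □

**Theorem 9.** *For every fixed $k$, a $(4+\varepsilon)$-approximation to $k$-center with $z$ outliers can be maintained in $\tilde O(d+z)$ bits.*

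*Proof.* A run retains $\tilde O(1)$ points, and the bases of a level are described by $O(z)$ indices. By Lemma 2, it remains to prove $(\ast)$ when $F$ is good. If $u=0$, then $L=1$ and $Q$ is empty. So assume that $u\ge1$, in which case $u<L\le2u$.

Process the sets $R$ of Lemma 3 one at a time. For each, one ball will cover either $R$ or a substitute. A substitute now consists of $|R|$ points outside $I\cup G$ and outside the earlier substitutes, and is a union of at most two clusters.

Let $i$ be the epoch of the last point of $R$, and consider the level with $v\le|R|<3v/2$. Since $|R|\ge u/(k+1)$, we have $v>L/(3(k+1))$. If $R$ meets a base at the end of epoch $i$, the ball of radius 4 around its handle covers $R$. Otherwise, Lemma 8 gives $M'$ bases $D$, each meeting a cluster $E_D\subseteq Q_i$ of size at least $|R|$.

Let $X$ be the union of $(I\cup G)\cap Q_i$ and the earlier substitutes. It has at most $2kL$ points and is a union of at most $3k$ clusters. If some $E_D$ avoids $X$, then the ball of radius 4 around the handle of $D$ covers a substitute inside $E_D$.

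Suppose, then, that every $E_D$ meets $X$. The bases are disjoint, so at most $4|X|/v\le24k(k+1)$ of them have more than $v/4$ points in $X$. Among the others, there are $t$ bases whose sets $E_D$ meet the same one of the $3k$ clusters. Let $c$ be the center of a unit ball containing that cluster, and let $c_1,\dots,c_t$ be centers of unit balls containing these bases. Then $\|cc_j\|\le4$, and
$$\sum_{j<l}\|c_jc_l\|^2\le t\sum_j\|cc_j\|^2\le16t^2.$$
So two of these centers are within distance $2h$, where $h^2=8t/(t-1)=8+4\eta$.

By Observation 2, some point $y$ between the two handles is within $\sqrt{9+4\eta}\le3+\eta$ of both centers. It is available, as both handles lie in $B(c,5)$. The ball $B(y,4+\eta)$ contains both bases, which together have at least $3v/2>|R|$ points outside $X$. This gives a substitute. □

**Running Time** As written, the algorithms search over all clusters. The following change makes the update and query times in Theorems 1, 7, and 9 polynomial in $d$, $z$, and $\log(n\Delta)$, for fixed $k$ and $\varepsilon$.

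Let $\lambda=1+\eta$. Call a set *$\tau$-certified* if it lies in a ball of radius $\tau$ centered at one of its own averages. By Observation 1, every nonempty set in a ball of radius $\tau/\lambda$ is $\tau$-certified. In Algorithm 1, replace clusters of size $L$ by $\lambda^{-1}$-certified sets of size at least $L$. In the other procedures, replace clusters by 1-certified sets. Every search can now be done by enumerating $m$-tuples of stored sketches.

In the analysis, call a guess valid if $r\ge\lambda^4r^*$, and let $G$ be a largest set of outliers in a ball of radius $\lambda^{-1}$. The facts used in the proofs remain true:

- A $\lambda^{-1}$-certified set has at most $u$ outliers.
- Every nonempty subset of $C_j$ is $\lambda^{-1}$-certified, so $|C_j\cap Q_i|\le L$.
- Every nonempty subset of $C_j$ or $G$ is 1-certified, and every 1-certified set is a cluster.

The factor becomes $(\rho+2\eta)\lambda^5\le\rho+\varepsilon$.

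## 6 Lower Bounds

We return to $\mathbb R^d$, with $d\ge2$, and put $d'=d-1$. Logarithms are binary. The proofs follow the usual information argument for the indexing problem.

The hard streams begin with the $z+k$ points $p_i=(2di,\,x_i)$, where $x_i\in\mathbb Z^{d'}$. They end with one point $(2di,\,q)$, for some index $i$. A feasible solution must cover $k+1$ of these points, so one of its balls covers two.

**Observation 3.** *For $0<\gamma<1$, a ball of squared radius $(1-\gamma)d'$ contains at most $2^{d'}e^{-\gamma d'/2}$ points of $\{-1,1\}^{d'}$.*

*Proof.* Let $y$ be the center, which we may assume is nonzero. A sign vector $\sigma$ in the ball satisfies $\langle\sigma,y\rangle\ge(\gamma d'+\|y\|^2)/2\ge\sqrt{\gamma d'}\,\|y\|$. By Hoeffding's inequality, a uniform $\sigma$ does so with probability at most $e^{-\gamma d'/2}$. □

**Theorem 10.** *Let $1\le\rho<2$. A one-pass algorithm that returns a $\rho$-approximation to $k$-center with $z$ outliers with probability at least $2/3$ uses at least*
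$$(z+k)\left(\frac{(2-\rho)(d-1)}6-\log(2k)\right)$$
*bits. This holds already for $n=z+k+1$ and $\Delta=O(dn+1/(2-\rho))$.*

*Proof.* Let $\gamma=1-\rho^2/4$ and $\ell=\lceil10/\gamma\rceil$. Choose the $x_i$ independently and uniformly from $\{1,\dots,\ell\}^{d'}$. Let $Y$ be the memory state after the first $z+k$ points. All entropies below are conditioned on the algorithm's random bits.

Fix $i$, and let $q=x_i+\sigma$, with $\sigma$ independent and uniform in $\{-1,1\}^{d'}$. A coordinate of $q$ lies in $\{2,\dots,\ell-1\}$ with probability $1-2/\ell$, and for each such value the corresponding sign is uniform. Hence
$$H(\sigma\mid q)\ge d'-\gamma d'/5.$$

We have $r^*\le\sqrt{d'}/2$. So a ball of a correct solution cannot cover two points with different first coordinates, and some ball must cover both $p_i$ and the last point. The last $d'$ coordinates $y$ of its center satisfy
$$\|\sigma-(q-y)\|^2=\|y-x_i\|^2\le(1-\gamma)d'.$$
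The output is determined by $Y$ and $q$. When it is correct, Observation 3 leaves at most $k2^{d'}e^{-\gamma d'/2}$ possible values of $\sigma$. Conditioning on whether it is correct, we get
$$H(\sigma\mid q,Y)\le1+\log k+d'-\tfrac23\cdot\tfrac{\gamma d'}2\log e.$$

Given $x_i$, the state $Y$ is independent of $q$. Therefore the mutual information satisfies
$$\mathrm I(x_i;Y)\ge\mathrm I(x_i;Y\mid q)=\mathrm I(\sigma;Y\mid q)\ge\gamma d'/4-\log(2k).$$
The $x_i$ are independent, so $H(Y)\ge\sum_i\mathrm I(x_i;Y)$. Finally, $\gamma/4\ge(2-\rho)/6$. □

Increasing the spacing $2d$ makes the optimal balls as far apart as we wish. The bound thus also applies to the well-separated case of [9].

**Theorem 11.** *Fix $k$ and any finite approximation factor. A deterministic one-pass algorithm needs $(z+k)(d-1)$ bits. A randomized one with success probability $2/3$ needs $\Omega(d+z)$ bits.*

*Proof.* In the streams above, a correct algorithm reports radius zero exactly when $q=x_i$. Let the $x_i$ range over $\{0,1\}^{d'}$. Any two choices of $(x_1,\dots,x_{z+k})$ are distinguished by some last point, so a deterministic algorithm must reach a different state for each.

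For a randomized algorithm, let each $x_i$ be uniform on two fixed vectors. It can be recovered from $Y$ with probability $2/3$. Fano's inequality gives $\mathrm I(x_i;Y)=\Omega(1)$, and so $H(Y)=\Omega(z)$.

Finally, consider $z+1$ copies of a uniform point of $\{0,1\}^d$. A correct solution has that point as one of its $k$ centers. This requires at least $2d/3-\log(2k)$ bits. □

## 7 Conclusions

For every fixed $k$, the cost of storing $z$ points in full is unavoidable for factors below 2, and avoidable for all factors above 2. Above 4, the space can be made additive in $d$ and $z$, up to logarithmic factors.

We do not know whether the term $d\sqrt z$ in Theorem 7 is necessary when $k\ge2$ and $z<d^2$. In particular, the threshold for $\tilde O(d+z)$ space is 2 for one center, while for two centers we can only place it between 2 and 4. It also remains open to obtain our bounds with a polynomial dependence on $k$.
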